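\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ba}{{\bm a}}
\newcommand{\bc}{{\bm c}}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\title{Cooperative Multiplayer Bandits with Private Rewards:\\ The Exact Centralized Regret Constant, Even with Hidden Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a team of $M$ players who jointly choose one of $N=K^M$ arms, receive independent private copies of its reward, and cannot exchange messages. The team draws $M$ samples per round, but the leading terms of existing regret bounds reflect only one of them. We close this gap. When actions are observed, one algorithm has regret $(1+o(1))\frac{\log T}{M}\sum_\ba\Delta_\ba/D_\ba$, where $D_\ba$ is the Lai--Robbins divergence, and worst-case regret $O(\min\{T,N+\sqrt{NT/M}\})$. The first bound has the optimal constant, and the second has the optimal order for all $K$, $M$ and $T$, even among teams that share all their data. We then show that the same constant is attainable when each player sees nothing but its own rewards. This requires an optimal arm at which every player can affect the mean, which a unique optimum guarantees. A lower bound shows that the condition cannot be dropped.
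\end{abstract}

\section{Introduction}
In a stochastic multi-armed bandit, a learner repeatedly pulls one of $N$ arms with unknown reward distributions. Its regret is the reward it loses relative to the best arm. For one learner, the best gap-dependent regret is an explicit constant times $\log T$ \cite{LR,BK}, and the best gap-independent regret has order $\sqrt{NT}$ \cite{ACFS,AB}.

Chang, Jafarnia-Jahromi and Jain \cite{CJJ} introduced a multiplayer version in which each of $M$ players controls one coordinate of the arm. Under \emph{reward asymmetry}, each player privately receives its own independent draw of the reward. Chang and Lu \cite{CL} studied this model with observed actions. Their algorithm \texttt{mUCB-Intervals} has gap-dependent regret of order $\sum_\ba\log T/\Delta_\ba$ and gap-independent regret of order $\sqrt{NT\log T}$, where the number of arms in their statement is read as the number $N$ of joint arms.

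Private rewards make coordination harder, but they also give the team $M$ times as much data. The right benchmark is therefore a centralized learner who sees all $M$ draws. We ask whether a team without communication can match it.

\textbf{Our Contributions.}
For observed actions we give an algorithm, \texttt{mPool}, that attains the exact centralized constant on every instance (Theorem~\ref{thm:gap}). The same algorithm attains the centralized minimax rate (Theorem~\ref{thm:nogap}), which for $T\ge NM$ improves on \cite{CL} by a factor $\sqrt{M\log T}$. Our second algorithm, \texttt{mVeto}, attains the same constant \emph{without observing actions}, under a condition weaker than uniqueness of the optimal arm (Theorem~\ref{thm:hidden}). Theorem~\ref{thm:lower} gives matching lower bounds and shows that hidden actions can force a strictly larger constant when the condition fails.

\paragraph*{Related Work.}
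The closest result is that of Nguyen, Parada and Chang \cite{NPC}. For Bernoulli rewards and observed actions they report the leading constant $2\sum_\ba\Delta_\ba/\mathrm{kl}(\mu_\ba,\mu^*)$, and they ask whether signalling can pool the samples and so divide the leading term by $M$. Our constant is smaller than theirs by a factor $2M$. For hidden actions and unknown gaps, the bounds of \cite{CJJ,NPC,F} grow faster than $\log T$. Feng et al.\ \cite{F}, who allow heavy tails, ask whether the extra factor is necessary. For subgaussian rewards and a unique optimum we show that it is not.

Linear speedups are known when agents pull separate arms and exchange messages \cite{WHCW,Y}. In collision models, players can signal through collisions \cite{BP}, and a leader-based algorithm attains the centralized constant \cite{WP}. Signalling through noisy rewards appears in \cite{SS,HCT}. In our model no player can sample an arm without the cooperation of all the others, and with hidden actions it cannot see whether they cooperated.

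We borrow several ideas. Estimating first and verifying afterwards is the pattern of double explore-then-commit \cite{J}. Our tests for bounded rewards come from the dual formula of Honda and Takemura \cite{HT}. Combining local tests by unanimity is classical in distributed hypothesis testing \cite{H}, as is coding by position when one symbol is free \cite{V}. The second stage of \texttt{mPool} uses an index in the style of MOSS \cite{AB} and quantized differences as in \cite{SXSY,HYF}. The main new ingredient is a schedule in which exploration itself checks that the players agree (Lemma~\ref{lem:count}).

\section{Preliminary}
There are $M\ge2$ players with $K\ge2$ actions each. The set of joint arms $\A=[K]^M$ has a fixed order, and $N=K^M$. We write $\ba[i]$ for the $i$th coordinate of $\ba$. In round $t$ the players simultaneously choose the coordinates of $\ba_t$, and each privately receives an independent draw from $F_{\ba_t}$. With \emph{observed actions}, as in \cite{CL}, everyone then sees $\ba_t$. With \emph{hidden actions}, a player sees only its own action and reward. The players fix a strategy in advance and, as in \cite{CL}, know the horizon $T\ge3$.

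Let $\mu_\ba$ be the mean of $F_\ba$, let $\mu^*=\max_\ba\mu_\ba$ and $\Delta_\ba=\mu^*-\mu_\ba$, and let $\A^*$ be the set of optimal arms. If $n_\ba(T)$ counts the pulls of $\ba$, the regret is
\[
R_T=\sum_\ba\Delta_\ba\,\E[n_\ba(T)].
\]
The players know that every $F_\ba$ belongs to a class $\mathcal F$, which is one of the following.
\begin{itemize}
\item[(B)] All distributions on $[0,1]$. Here $D_\ba=\inf\{\mathrm{KL}(F_\ba,F'):F'\in\mathcal F\text{ has mean}>\mu^*\}$, with $\inf\emptyset=\infty$. For Bernoulli $F_\ba$ this is the binary divergence $\mathrm{kl}(\mu_\ba,\mu^*)$.
\item[(S)] All distributions that have mean in $[0,1]$ and are $1$-subgaussian about it. Here $D_\ba=\Delta_\ba^2/2$.
\end{itemize}
In both cases a round costs at most $1$. The \emph{centralized constant} is
\[
C^*=\frac1M\sum_{\ba\notin\A^*}\frac{\Delta_\ba}{D_\ba}.
\]
An instance is \emph{responsive} if it has an optimal arm from which every player can strictly lower the mean by changing only its own action. Every instance with a unique optimal arm is responsive.

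We write $\lesssim$ for inequality up to a universal constant. Statements about large $T$, and the symbols $o(\cdot)$ and $O(\cdot)$ from here on, refer to a fixed instance. A probability is \emph{negligible} if it is $o((\log T)^{-k})$ for every $k$.

\section{Main Results}
In \texttt{mUCB-Intervals}, any one player can discard an arm, so each player needs error probability about $1/T$. We instead require unanimity, so that error probability about $T^{-1/M}$ per player suffices. Set
\[
L=\log T,\quad J=\lceil L^{1/8}\rceil,\quad q=\lceil\sqrt L\rceil,\quad \ell=\lceil L^2\rceil,\quad \tau=\frac{L+M\log(J+M)}{MJ}.
\]
The algorithms are described as running forever and are stopped after round $T$. Given one sample average for each of several arms, we call an arm \emph{near-best} if its average is within $2/J$ of the largest.

\paragraph{Tests.}
A \emph{test} is a pair $(\theta,\phi)$ such that $\E_Fe^{\phi(X)}\le1$ for every $F\in\mathcal F$ with mean at least $\theta$. For rational $\theta\in(0,1)$ and rational $\lambda>0$, we use
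\[
\text{(B)}\ \ \phi(x)=\log(1+\lambda(\theta-x))\ \text{ with }\lambda(1-\theta)<1,
\qquad
\text{(S)}\ \ \phi(x)=\lambda(\theta-x)-\lambda^2/2.
\]
Each $\phi$ is bounded in case (B) and affine in case (S). By inserting copies of the trivial test $(0,0)$, we can therefore list all these tests as $(\theta_k,\phi_k)_{k\ge1}$ so that, for every $F\in\mathcal F$,
\begin{equation}\label{eq:list}
\E_F\phi_k\le k\quad\text{and}\quad\phi_k(X)-\E_F\phi_k\text{ is $\sqrt k$-subgaussian}.
\end{equation}

\paragraph{Plans.}
A \emph{plan} $p$ specifies a base arm $\bc^p$ and marks each arm as tested or untested. The base arm is untested. A tested arm $\ba$ has an index $k_\ba\in[J]$ and a length $u_\ba\in[\ell]$. An untested arm has length $u_\ba=\ell$. There are at most $N(1+J\ell)^N=L^{O(1)}$ plans, and we encode them by binary strings of a common length $O(\log L)$. A plan is \emph{admissible} if, for every $j\in[M]$, it tests some arm that differs from $\bc^p$ only in coordinate $j$.

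A \emph{slot} $(p,\ba)$ is a block of $u_\ba$ rounds. Each player $i$ will hold a baseline $\beta^i$. If its rewards in the slot are $X_1,\dots,X_{u_\ba}$, then it \emph{passes} the slot when
\[
\begin{cases}
\theta_{k_\ba}\le\beta^i-1/J\ \text{ and }\ \sum_s\phi_{k_\ba}(X_s)\ge\tau,&\text{if $\ba$ is tested},\\[2pt]
u_\ba^{-1}\sum_sX_s\le\beta^i+2/J,&\text{if $\ba$ is untested}.
\end{cases}
\]

\paragraph{The pilot.}
The team plays every arm $q$ times. Player $i$ computes its averages $\hat\mu^i_\ba$ and its set $\hat\A^i$ of near-best arms. Let $\hat\bc^i$ be the first arm of $\hat\A^i$ from which every player can leave $\hat\A^i$ by changing only its own action. If there is no such arm, let $\hat\bc^i$ be the first arm of $\hat\A^i$.

Player 1 then forms a plan $p_1$ with base arm $\hat\bc^1$. For $\ba\notin\hat\A^1$, let $\hat d_\ba$ be the largest empirical mean of $\phi_k$ on its samples of $\ba$, over all $k\le J$ with $\theta_k\le\hat\mu^1_{\hat\bc^1}-3/J$. Let $k_\ba$ be the first maximizer, and put
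\[
u_\ba=\big\lceil\tau/(\hat d_\ba-2/J)\big\rceil .
\]
The arm is tested with these parameters if such a $k$ exists, $\hat d_\ba>2/J$ and $u_\ba\le\ell$. All other arms are untested.

\paragraph{Observed actions.}
Here every player can announce one bit per round through its action. Algorithm~\ref{alg:pool} first screens the arms by unanimous vote. It then runs an index rule on the surviving set $\D$, using public estimates $Y_\ba$ that start at $0$.

Let $h$ be the least integer with $2^h\ge\max\{M,T/N\}$, and put $\Gamma=\sqrt{2^h/M}\ge1$ and $\epsilon=1/(M\Gamma)$. Then
\begin{equation}\label{eq:budget}
2^h\epsilon=\Gamma,\qquad T\epsilon\le N\Gamma\le\sqrt2\,\big(N+\sqrt{NT/M}\big).
\end{equation}
The \emph{levels} start at $0$, and the level after $r$ is $r^+=r+\max\{1,\lceil(h-r)/8\rceil\}$. Define
\[
x_r=\max\{h-r,0\},\qquad m_r=\lceil M2^{-x_r/4}\rceil,\qquad b_r=\epsilon\,2^{3x_r/4}.
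\]
To \emph{update} $\ba$ to level $r$, the team plays it $2^r$ times and $m_r$ distinct players report. A reporter whose average over these rounds is $\bar X$ rounds $2^{r/2}(\bar X-Y_\ba)$ to an adjacent integer $Z$, using a private coin to make the rounding unbiased. Everyone then adds $2^{-r/2}$ times the average report to $Y_\ba$. The index of an arm at level $r$ is $U_\ba=\max\{0,Y_\ba+b_r\}$.

Updates are made in \emph{batches}. All the sampling of a batch is done first. Its reports are assigned to the players cyclically, arm by arm, so that with $v$ reports nobody has more than $\lceil v/M\rceil$. A report $Z$ is encoded as $|Z|$ zeros, a one, and a sign bit. All players transmit simultaneously. A player sends $0$ by playing its coordinate of the first arm of $\D$, and sends $1$ by playing another action. A player who has finished sends zeros until everyone has finished.

\begin{algorithm}[ht]
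\caption{\texttt{mPool} (observed actions)}\label{alg:pool}
\textbf{Stage I.} If lines 2--5 could take more than $\sqrt T$ rounds, or if $\ell<2J^2L$, set $\D=\A$ and go to Stage II\;
Run the pilot. Player 1 announces $p_1$\;
Play $\bc^{p_1}$ for $\ell$ rounds. Player $i$ takes its average as $\beta^i$\;
Play each tested arm $\ba$ for $J$ slots $(p_1,\ba)$. Each player announces whether it passed all $J$. Remove $\ba$ if everyone did\;
Play each remaining arm $\ell$ times. Player 1 announces its set $\D$ of near-best arms\;
\textbf{Stage II.} Update all arms of $\D$ to level $0$ in one batch, and set $\zeta=1$\;
Repeat: if some $\ba\in\D$ has $U_\ba\ge\zeta$, update all such arms to their next levels in one batch; otherwise decrease $\zeta$ by $\epsilon$\;
\end{algorithm}

\paragraph{Hidden actions.}
Now player 1 must send its plan through the rewards, and the others may decode it wrongly. Algorithm~\ref{alg:veto} reserves separate slots for \emph{every possible plan}. A player explores in the slots of the plan it holds and rests in all other slots. If it fails a check, it permanently becomes an \emph{objector} and takes part in every slot.

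\begin{algorithm}[ht]
\caption{\texttt{mVeto} (hidden actions), as run by player $i$}\label{alg:veto}
Run the pilot\;
\textbf{Broadcast.} Spend $q$ rounds on each bit of $p_1$. Play $\hat\bc^i[i]$, except that player 1 sends a $1$ by playing an action that moves $\hat\bc^1$ out of $\hat\A^1$, if there is one. Player $i\ne1$ reads $1$ if its average is below $\hat\mu^i_{\hat\bc^i}-2/J$, and $0$ otherwise. Let $p_i$ be the decoded plan, or a fixed default plan if the string is invalid\;
\textbf{Baseline.} Play the resting action $\bc[i]:=\bc^{p_i}[i]$ for $\ell$ rounds, and take the average as $\beta^i$. Become an objector if $p_i$ is not admissible\;
\textbf{Cycles.} Repeat $J+M$ times. Go through the slots $(p,\ba)$ of all plans and all arms in a fixed order. In slot $(p,\ba)$, play $\ba[i]$ if $p=p_i$ or if $i$ is an objector, and play $\bc[i]$ otherwise. At the end of the cycle, become an objector if some slot $(p_i,\ba)$ was not passed\;
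\textbf{Roll call.} For each $\ba\in\A$, spend $\ell$ rounds playing $\ba[i]$ if $i$ is an objector, and $\bc[i]$ otherwise. Hear an \emph{alarm} if one of these $N$ averages differs from $\beta^i$ by more than $2/J$\;
\textbf{Commit.} With no alarm, play $\bc[i]$ forever. After an alarm, play $\ba[i]$ for $\ell$ rounds for each $\ba\in\A$, and then play coordinate $i$ of the first near-best arm forever\;
\end{algorithm}

\subsection{Example}
Let $M=K=2$, let player 1 choose the row, and let the means be
\[
\begin{pmatrix}0.5&0.5\\0.2&0.9\end{pmatrix}.
\]
Suppose that after an unlucky pilot both players of \texttt{mVeto} rest at $(1,1)$ and hold plans that test the other three arms. An objection by player 1 would be heard in the roll call. An objection by player 2 alone would not, because the first row is constant. So the team risks committing to $(1,1)$ in three situations.

If nobody objects and the plans agree, both players must wrongly pass the slot of $(2,2)$. If nobody objects and the plans differ, player 2 rests during player 1's slot for $(1,2)$. Player 1 must then conclude that $(1,1)$ is worse than itself, and so must player 2 in its own slot for $(2,1)$. If only player 2 objects, it joins all the slots of player 1, who must wrongly pass both $(1,2)$ and $(2,2)$. In each situation, a cycle with no new objection needs two independent errors.

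\subsection{Discussion}
A wrong commitment costs order $T$, so its probability must be about $1/T$. Making the broadcast that reliable by repetition would cost order $\log T$ and spoil the constant. We therefore use a cheap broadcast and let the tests detect its errors. When the players agree on an optimal base arm, the slots of unused plans and the roll call are free.

The gap-dependent results are asymptotic, with lower-order terms that depend on the instance. In particular, the schedule of \texttt{mVeto} has length $(\log T)^{\Theta(N)}$. It determines what is achievable and is not meant for moderate horizons. Theorem~\ref{thm:nogap} holds at every horizon.

\subsection{Regret Bounds}
The first three theorems hold for both classes (B) and (S).

\begin{theorem}\label{thm:gap}
With observed actions, \texttt{mPool} satisfies $R_T\le(C^*+o(1))\log T$ on every instance.
\end{theorem}

\begin{theorem}\label{thm:nogap}
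With observed actions, \texttt{mPool} satisfies $R_T\lesssim\min\{T,\,N+\sqrt{NT/M}\}$ for all $K,M,T$ and every instance.
\end{theorem}

\begin{theorem}\label{thm:hidden}
With hidden actions, the deterministic algorithm \texttt{mVeto} satisfies $R_T\le(C^*+o(1))\log T$ on every responsive instance, and $R_T\le(\log T)^{O(1)}$ on every instance.
\end{theorem}

A sequence of strategies, one for each horizon, is \emph{consistent} if $R_T=o(T^\alpha)$ for every $\alpha>0$ and every instance of the class. Both algorithms are consistent. A \emph{Gaussian instance} is an instance of class (S) with unit-variance Gaussian rewards and $\mu^*<1$.

\begin{theorem}\label{thm:lower}
Parts (a) and (b) hold even if the players share all their observations.
\begin{enumerate}
\item[(a)] Consistent strategies have $\liminf R_T/\log T\ge C^*$ on every instance in case (B), and on every Gaussian instance in case (S).
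\item[(b)] For all $K,M,T$, every strategy has $R_T\gtrsim\min\{T,\,N+\sqrt{NT/M}\}$ on some Bernoulli instance.
\item[(c)] With hidden actions, consistent strategies have $\liminf R_T/\log T\ge\frac{M}{M-1/K}\,C^*$ on every Gaussian instance whose means do not depend on the action of player $M$.
\end{enumerate}
\end{theorem}

\section{Proofs}
We use the following standard facts \cite[Chapters 5 and 14]{LS}.

\begin{lemma}\label{lem:std}
(i) If $\xi$ is the average of $n$ independent centered $\sigma$-subgaussian variables and $x\ge0$, then $P(\xi\ge x)$ and $P(\xi\le-x)$ are at most $e^{-nx^2/(2\sigma^2)}$.
(ii) A centered $\sigma$-subgaussian $\xi$ has $\E\xi^2\le\sigma^2$ and $\E\xi^8\lesssim\sigma^8$. A centered variable with values in an interval of length $w$ is $(w/2)$-subgaussian.
(iii) For laws $P,P'$ and any event $E$, we have $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$.
\end{lemma}

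For a fixed instance and large $T$,
\begin{equation}\label{eq:large}
\text{distinct means differ by more than }4/J,\qquad \ell/(2J^2)\ge L\ge\tau .
\end{equation}
By the \emph{past} we mean the combined history of all players. The next two lemmas bound the two kinds of error in a slot.

\begin{lemma}\label{lem:sound}
Condition on the past at the start of a slot $(p,\ba)$. Suppose that $\beta^i\le y+1/J$, and that a single arm, of mean $z$, is played throughout the slot. Then player $i$ passes with probability at most $e^{-\tau}$ in each of these cases: (i) $\ba$ is tested and $z\ge y$; (ii) $z\ge y+4/J$ and \eqref{eq:large} holds.
\end{lemma}
\begin{proof}
If $\ba$ is tested, passing requires $\theta_{k_\ba}\le y\le z$. In that case $\E\exp(\sum_s\phi_{k_\ba}(X_s))\le1$, and Markov's inequality applies. If $\ba$ is untested, we are in case (ii). Passing then requires an average of at most $y+3/J\le z-1/J$, which has probability at most $e^{-\ell/(2J^2)}\le e^{-\tau}$.
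\end{proof}

\begin{lemma}\label{lem:pilot}
Fix an instance. There is an event $\mathcal E$, determined by the pilot and with $P(\mathcal E^c)$ negligible, on which the following hold for large $T$.
\begin{enumerate}
\item[(i)] For all $i$ and $\ba$, $|\hat\mu^i_\ba-\mu_\ba|\le1/J$ and $\hat\A^i=\A^*$. In particular, all the $\hat\bc^i$ are the same optimal arm.
\item[(ii)] The plan $p_1$ tests exactly the suboptimal arms, and $(J+M)\sum_\ba u_\ba\Delta_\ba\le(C^*+o(1))L$.
\item[(iii)] If $|\beta^i-\mu^*|\le1/J$ and $\ba$ is played in a slot $(p_1,\ba)$, then player $i$ fails that slot with negligible conditional probability.
\end{enumerate}
The bounds in (ii) and (iii) are uniform on $\mathcal E$.
\end{lemma}
\begin{proof}
We first show that every suboptimal $\ba$ satisfies
\begin{equation}\label{eq:dual}
\sup\{\E_{F_\ba}\phi_k:\theta_k<\mu^*\}\ge D_\ba>0.
\end{equation}
In case (S), let $\theta\uparrow\mu^*$ and $\lambda\to\Delta_\ba$. In case (B), positivity follows from Pinsker's inequality. If $\mu^*<1$, the formula of Honda and Takemura \cite{HT} (see also \cite{GHMS}) states that
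\[
D_\ba=\max_{0\le\lambda\le1/(1-\mu^*)}\E_{F_\ba}\log\big(1+\lambda(\mu^*-X)\big).
\]
The objective is concave and vanishes at $0$, so the open interval gives the same supremum. If $\mu^*=1$, the objective tends to $\infty$ with $\lambda$. In both cases $\E\log(1+\lambda(\theta-X))$ is continuous in $(\lambda,\theta)$ where $\lambda(1-\theta)<1$. Rational parameters with $\theta<\mu^*$ therefore suffice.

Let $\mathcal E$ be the event that every $\hat\mu^i_\ba$, and player 1's empirical mean of each $\phi_k$ with $k\le J$ on each arm, is within $1/J$ of its expectation. By \eqref{eq:list},
\[
P(\mathcal E^c)\le2N(M+J)e^{-q/(2J^3)},
\]
which is negligible because $q/J^3\sim L^{1/8}$. Part (i) follows from \eqref{eq:large}.

On $\mathcal E$, the maximum defining $\hat d_\ba$ includes every $k\le J$ with $\theta_k\le\mu^*-4/J$. Hence
\[
\hat d_\ba-2/J\ge\max\{\E_{F_\ba}\phi_k:k\le J,\ \theta_k\le\mu^*-4/J\}-3/J.
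\]
The right side is deterministic, and its lower limit is at least $D_\ba$ by \eqref{eq:dual}. Since $\tau\to\infty$ and $\tau=o(\ell)$, each suboptimal arm is tested, with $u_\ba\le(1/D_\ba+o(1))\tau$. Part (ii) follows because $(J+M)\tau\sim L/M$.

For (iii), first let $\ba$ be suboptimal. Then $\theta_{k_\ba}\le\mu^*-2/J\le\beta^i-1/J$, and
\[
\tau/u_\ba\le\hat d_\ba-2/J\le\E_{F_\ba}\phi_{k_\ba}-1/J\le J.
\]
So the failure probability is at most $e^{-u_\ba/(2J^3)}\le e^{-\tau/(2J^4)}$, and $\tau/J^4\sim L^{3/8}/M$. If $\ba$ is optimal, failure requires an average above $\mu^*+1/J$, which has probability at most $e^{-\ell/(2J^2)}$.
\end{proof}

\subsection{Observed actions}

\begin{lemma}\label{lem:screen}
Fix an optimal arm $\ba^*$. For every instance and every $T$, there is an event of probability at least $1-5N/T$ on which $\ba^*\in\D$. For a fixed instance and large $T$, we also have $\D\subseteq\A^*$ on this event.
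\end{lemma}
\begin{proof}
If Stage I is skipped, then $\D=\A$. This does not happen for large $T$, since the stage takes $L^{O(1)}$ rounds. So suppose it is run, in which case $\ell\ge2J^2L$. Except with probability $2(M+N)/T$, the $M$ baselines and player 1's averages in line 5 are all within $1/J$ of their means.

Given accurate baselines, Lemma~\ref{lem:sound}(i) with $y=\mu^*$ shows that line 4 removes $\ba^*$ with probability at most $e^{-MJ\tau}\le1/T$, because the $MJ$ checks use independent samples. If $\ba^*$ survives line 4 and the averages are accurate, it is near-best in line 5. Under \eqref{eq:large}, no suboptimal arm is then near-best.
\end{proof}

Call a batch, and each update in it, \emph{counted} if its sampling ends within the first $T$ rounds of Stage II. This is determined at the start of the batch, and only counted batches transmit before the horizon. Since $T\le N2^h$,
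\begin{equation}\label{eq:few}
\text{at most }N2^{h-r}\text{ counted updates are to level }r.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The pilot and the announcements of Stage I take $O(\sqrt L)$ rounds. By Lemmas~\ref{lem:std} and~\ref{lem:pilot}, outside an event of negligible probability the base arm is optimal, and line 4 removes every suboptimal arm at a cost of at most $(C^*+o(1))L$. The sampling in lines 3 and 5 is then free. The exceptional event contributes $o(1)$ to the regret of Stage I, which lasts $L^{O(1)}$ rounds.

By Lemma~\ref{lem:screen}, the event $\D\not\subseteq\A^*$ contributes $O(1)$ to the regret of Stage II. If $\D\subseteq\A^*$, that stage incurs regret only in rounds where somebody sends a $1$, and each update causes at most $2M$ such rounds. Because $x_{r^+}\le7x_r/8$, there are $O(\log h)$ levels up to $h$. By \eqref{eq:few}, at most $N$ counted updates are to higher levels. So Stage II costs $O(\log L)$.
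\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogap}]
The bound $R_T\le T$ is trivial. Stage I costs at most $\sqrt T\le\sqrt{NT/M}$, and the event $\ba^*\notin\D$ costs at most $5N$. Condition on an outcome of Stage I with $\ba^*\in\D$. By \eqref{eq:budget}, it suffices to show that the first $T$ rounds of Stage II have regret $\lesssim N\Gamma$.

\emph{Estimation errors.} Let $\xi_{\ba,r}$ be the value of $Y_\ba-\mu_\ba$ after $\ba$ is updated to level $r$, or $0$ if this never happens. Given the past at the start of that batch, $\xi_{\ba,r}$ is an average of $m_r$ independent terms. Each term is a sampling error plus $2^{-r/2}$ times a rounding error, and the rounding error is centered and $\frac12$-subgaussian given the samples. So $\xi_{\ba,r}$ is conditionally centered and $2s_r$-subgaussian, where $s_r=(2^rm_r)^{-1/2}$. We have
\[
s_r\le\epsilon2^{5x_r/8}\quad(r\le h),\qquad s_r=\epsilon2^{-(r-h)/2}\quad(r\ge h).
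\]
Put $e_{\ba,r}=\max\{|\xi_{\ba,r}|-b_r,0\}\le\xi_{\ba,r}^8/b_r^7$. Lemma~\ref{lem:std}(ii) gives
\begin{equation}\label{eq:excess}
\E e_{\ba,r}\lesssim\epsilon2^{-x_r/4}\quad(r\le h),\qquad \E e_{\ba,r}\lesssim\epsilon2^{-4(r-h)}\quad(r\ge h).
\end{equation}

\emph{Sampling rounds.} Let $W=\sum_re_{\ba^*,r}$, so that $\E W\lesssim\epsilon$ and $U_{\ba^*}\ge\mu^*-W$ at all times. The threshold $\zeta$ starts at $1$ and decreases only when it exceeds $U_{\ba^*}$. Hence $\zeta\ge\mu^*-W-\epsilon$ always. If an arm $\ba$ at level $r$ is selected for an update, then $\zeta\le U_\ba\le\mu_\ba+2b_r+e_{\ba,r}$, and so
\[
\Delta_\ba\le W+\epsilon+2b_r+e_{\ba,r}.
\]
Since $b_r=\epsilon$ for $r\ge h$, the regret of the sampling rounds is at most
\[
N+T(\E W+3\epsilon)+\sum_\ba\sum_r2^{r^+}\big(2b_r\mathbf 1\{r<h\}+\E e_{\ba,r}\big).
\]
For $r<h$ we have $r^+\le h+1-7x_r/8$, so the summand is $\lesssim\Gamma2^{-x_r/8}$. For $r\ge h$ it is $\lesssim\Gamma2^{-3(r-h)}$. The total is $\lesssim N\Gamma$.

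\emph{Transmission rounds.} We bound their expected number. Condition on the past at the start of a counted batch with $v$ reports. A report for an update of $\ba$ to level $r$ has length at most
\[
\big(3+2^{r/2}|\bar X-\mu_\ba|\big)+2^{r/2}|Y_\ba^{\rm old}-\mu_\ba|.
\]
The terms in parentheses are independent across reports, with mean at most $4$ and variance at most $1$. Let $V_i$ be their sum over the reports of player $i$. Then
\[
\E\max_iV_i\le\max_i\E V_i+\Big(\sum_i\mathrm{Var}\,V_i\Big)^{1/2}\le4\lceil v/M\rceil+\sqrt v\le5v/M+3M.
\]
A player reports at most once per update. The expected number of transmission rounds is therefore at most the expectation of
\begin{equation}\label{eq:three}
3M\cdot\#\{\text{counted batches}\}+5\sum\frac{m_r}{M}+\sum2^{r/2}|Y_\ba^{\rm old}-\mu_\ba|,
\end{equation}
where both sums are over counted updates. We treat the three terms in turn. We use $1+h=1+\log_2(M\Gamma^2)\lesssim\sqrt{M\Gamma}$ and $M^2\lesssim2^{M/2}\le\sqrt N$.

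By \eqref{eq:few}, counted updates use at most $\Lambda=1+h+\log_2N$ levels, so there are at most $N\Lambda$ counted batches. While $\zeta$ is constant, each batch in line 7 is a subset of the previous one, so each value of $\zeta$ accounts for at most $\Lambda$ counted batches. Since the indices are nonnegative, $\zeta$ takes at most $1/\epsilon+2\le3M\Gamma$ values. The first term of \eqref{eq:three} is thus
\[
\lesssim M\Lambda\min\{N,M\Gamma\}\le M(1+h)\sqrt{NM\Gamma}+M^2\Gamma\log_2N\lesssim M^2\sqrt N\,\Gamma\lesssim N\Gamma.
\]

In the second term, the levels $r\le h$ contribute at most $5N\sum_{x=0}^h(2^{-x/4}+1/M)\lesssim N\Gamma$. The higher levels contribute at most $5N$ by \eqref{eq:few}.

In the third term, updates to level $0$ contribute at most $N$. An update from a level $r<h$ contributes in expectation at most
\[
2^{r^+/2}\,\E|\xi_{\ba,r}|\lesssim2^{h/2-7x_r/16}\,\epsilon\,2^{5x_r/8}=M^{-1/2}2^{3x_r/16}.
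\]
Summing over $r<h$ gives $\lesssim M^{-1/2}2^{3h/16}\le\Gamma$ per arm. For $r\ge h$ we have $\E[2^{r+1}\xi_{\ba,r}^2]\lesssim1$. By Cauchy--Schwarz and \eqref{eq:few}, all updates from level $r$ together contribute $\lesssim\sqrt{N2^{h-r}\cdot N}$ in expectation. The sum over $r\ge h$ is $\lesssim N$.
\end{proof}

\subsection{Hidden actions}
Fix an instance, and take $T$ large enough for \eqref{eq:large}. Let $\bc=(\bc[1],\dots,\bc[M])$ be the arm formed by the resting actions. It need not be the base arm of any player's plan. For $S\subseteq[M]$, define
\[
Q(S)=\{\ba\in\A:\ba[i]=\bc[i]\text{ for all }i\notin S\}.
\]
These are the arms that the players in $S$ can reach while the others rest. A cycle that begins with objector set $S$ is \emph{dangerous} if
\[
\mu_\bc<\mu^*,\qquad\beta^i\le\mu_\bc+1/J\ \text{ for all }i,\qquad\mu_\ba=\mu_\bc\ \text{ for all }\ba\in Q(S).
\]
This is determined by the past. A cycle is \emph{quiet} if it creates no new objector.

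\begin{lemma}\label{lem:count}
Whatever plans the players hold, a dangerous cycle is quiet with conditional probability at most $e^{-M\tau}$.
\end{lemma}
\begin{proof}
Condition on the past at the start of the cycle. This fixes every action in the cycle. Call a pair $(i,\ba)$ with $i\notin S$ \emph{exposed} if Lemma~\ref{lem:sound}, with $y=\mu_\bc$, applies to player $i$ in slot $(p_i,\ba)$. In a quiet cycle every exposed pair results in a pass. Different pairs use disjoint sets of independent rewards, so it suffices to find $M$ exposed pairs.

An optimal arm $\ba^*$ lies outside $Q(S)$, so $S\ne[M]$. Let $p$ be a plan held by some non-objector. It is admissible. Let $G$ be the set of non-objectors who hold $p$, and let $g=|G|$. For each $j\notin G$, choose an arm $\ba^j$ that is tested by $p$ and differs from $\bc^p$ only in coordinate $j$. These $M-g$ arms are distinct.

In slot $(p,\ba^j)$, each $i\in G$ plays $\ba^j[i]=\bc^p[i]=\bc[i]$, and all other non-objectors rest. The arm actually played is therefore in $Q(S)$ and has mean $\mu_\bc$. By Lemma~\ref{lem:sound}(i), the $g(M-g)$ pairs $(i,\ba^j)$ with $i\in G$ and $j\notin G$ are exposed.

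Suppose the non-objectors hold at least two different plans. Each group then has $1\le g\le M-1$ and supplies $g(M-g)\ge M-1$ exposed pairs. Two groups supply at least $2(M-1)\ge M$.

Suppose instead that they all hold $p$, so that $G=[M]\setminus S$. Objectors take part in every slot, so $\ba^*$ is actually played in slot $(p,\ba^*)$. As $\mu^*>\mu_\bc+4/J$, Lemma~\ref{lem:sound}(ii) shows that $(i,\ba^*)$ is exposed for each $i\in G$. These pairs are new, because now every $\ba^j$ lies in $Q(S)$ and $\ba^*$ does not. The total is $g(M-g+1)=M+(g-1)(M-g)\ge M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
There are $L^{O(1)}$ plans, so all players have made their final commitment by a deterministic time $H=L^{O(1)}$.

\emph{Regret after time $H$.} Lines 3, 5 and 6 contain at most $2N+1$ blocks of $\ell$ rounds. In each block the joint arm is constant and determined by the past, even if the players disagree. Let $\mathcal H$ be the event that every player's average in each of these blocks is within $1/J$ of the mean of the arm played. By \eqref{eq:large}, $P(\mathcal H^c)\le2M(2N+1)/T$.

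Let $S$ be the final objector set. The roll call plays exactly the arms of $Q(S)$. On $\mathcal H$, by \eqref{eq:large}, everyone hears an alarm if the mean is not constant on $Q(S)$, and nobody does otherwise. After an alarm, every player finds the near-best set $\A^*$, and the team commits to its first element. With no alarm, the team commits to $\bc$.

So on $\mathcal H$, a suboptimal commitment requires that $\mu_\bc<\mu^*$ and that the mean is constant on $Q(S)$. The objector set only grows, so all $J+M$ cycles were then dangerous. At most $M$ cycles create an objector, so at least $J$ were both dangerous and quiet. By Lemma~\ref{lem:count} and successive conditioning, this has probability at most
\[
\binom{J+M}{J}e^{-MJ\tau}\le(J+M)^Me^{-MJ\tau}=\frac1T.
\]
The regret after time $H$ is therefore $O(1)$, and $R_T\le H+O(1)$ on every instance.

\emph{Regret up to time $H$.} Let the instance be responsive. On the event $\mathcal E$ of Lemma~\ref{lem:pilot}, all the $\hat\bc^i$ equal one optimal arm from which every player can leave $\A^*$. Hence $p_1$ is admissible. In the broadcast, a $0$ has mean $\mu^*$ and a $1$ has mean below $\mu^*-4/J$. Each decoding threshold lies in $[\mu^*-3/J,\mu^*-1/J]$, so a given player misreads a given bit with probability at most $e^{-q/(2J^2)}$.

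If all players hold $p_1$, then $\bc$ is optimal and each slot $(p_1,\ba)$ plays $\ba$. Lemma~\ref{lem:pilot}(iii) and a union bound now show that, outside an event of negligible probability, $\mathcal E$ and $\mathcal H$ hold, all players hold $p_1$, and nobody ever objects. In that case the baseline, the slots of all other plans, the roll call and the commitment all play the optimal arm $\bc$. The pilot and the broadcast cost $O(q\log L)=o(L)$. The slots of $p_1$ cost at most $(C^*+o(1))L$ by Lemma~\ref{lem:pilot}(ii). The exceptional event contributes at most $H$ times a negligible probability, which is $o(1)$.
\end{proof}

\subsection{Lower bounds}
Parts (a) and (b) are the classical arguments of \cite{LR,BK,ACFS} with $M$ samples per pull. In each part, the strategy's random seeds are included in the sample space.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Fix a suboptimal arm $\ba$. Let $P$ be the law of play, and let $P'$ be the law when $F_\ba$ is replaced by some $F'\in\mathcal F$ with mean above $\mu^*$. For $E=\{n_\ba(T)>T/2\}$, consistency gives $P(E)+P'(E^c)\le T^{-1+o(1)}$. The chain rule and Lemma~\ref{lem:std}(iii) yield
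\[
M\,\E[n_\ba(T)]\,\mathrm{KL}(F_\ba,F')=\mathrm{KL}(P,P')\ge(1-o(1))L.
\]
Take the infimum over $F'$, using Gaussian $F'$ in case (S). Then multiply by $\Delta_\ba$ and sum over $\ba$.

(b) Put $\delta=\frac14\min\{1,\sqrt{N/(MT)}\}$. Under $P_0$ all means are $\frac12$, and under $P_\ba$ the mean of $\ba$ is raised to $\frac12+\delta$. Since $\mathrm{kl}(\frac12,\frac12+\delta)\le4\delta^2$, Pinsker's inequality gives
\[
\E_\ba n_\ba(T)\le\E_0n_\ba(T)+T\delta\sqrt{2M\,\E_0n_\ba(T)}.
\]
The average of the right side over $\ba$ is at most $T/N+T\sqrt2/4\le2T/3$, because $N\ge4$. So some instance has regret at least $T\delta/3=\frac1{12}\min\{T,\sqrt{NT/M}\}$.

Next, give reward $1$ to a uniformly random arm and reward $0$ to all others. Until that arm is found, play is the same as on the all-zero instance. With probability at least $\frac12$ it is not found in the first $\min\{T,\lfloor N/2\rfloor\}$ rounds. So some instance has regret $\gtrsim\min\{T,N\}$. The larger of the two bounds gives (b).

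(c) Fix the actions of players $1,\dots,M-1$. The $K$ arms $\ba^1,\dots,\ba^K$ that extend them have a common mean $\nu$. Suppose $\Delta=\mu^*-\nu>0$, let $n=\sum_kn_{\ba^k}(T)$, and take $\delta\in(\Delta,1-\nu]$. Let $P_k$ be the law of play when the mean of $\ba^k$ is raised to $\nu+\delta$.

We compare $P_k$ with an auxiliary law $\tilde P$. Under $\tilde P$, the rewards of player $M$ on these $K$ arms have mean $\nu+\delta/K$, and all other rewards are as under the true law $P$. The first $M-1$ players do not see the action of player $M$, and under both $P$ and $\tilde P$ their rewards do not depend on it. Their actions determine $n$, so $n$ has the same distribution under $P$ and $\tilde P$.

Consistency therefore gives $\tilde P(n>T/2)+P_k(n\le T/2)\le T^{-1+o(1)}$. By Lemma~\ref{lem:std}(iii), $\mathrm{KL}(\tilde P,P_k)\ge(1-o(1))L$ for each $k$. By the chain rule,
\[
\mathrm{KL}(\tilde P,P_k)=\frac{\delta^2}{2}\,\tilde\E\Big[n_{\ba^k}(T)\Big(M-1+\big(1-\tfrac1K\big)^2\Big)+\frac{n-n_{\ba^k}(T)}{K^2}\Big].
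\]
Summing over $k$ gives
\[
\frac{\delta^2}{2}\Big(M-\frac1K\Big)\E[n]\ge(1-o(1))KL.
\]
Letting $\delta\downarrow\Delta$, we get $\liminf\Delta\,\E[n]/L\ge2K/((M-1/K)\Delta)$. Summing over the suboptimal choices of the first $M-1$ actions proves (c).
\end{proof}

\section{Conclusions and Future work}
With observed actions, a team with private rewards can match a centralized learner in both the exact gap-dependent constant and the minimax rate. The constant remains attainable with hidden actions on every responsive instance. It is unattainable on non-constant Gaussian instances in which one player has no influence.

Three questions remain. We have not determined the optimal regret for non-responsive instances with hidden actions, where our upper bound is only polylogarithmic. We prove no gap-independent bound for \texttt{mVeto}, and we do not know whether the factor $1/\sqrt M$ in Theorem~\ref{thm:nogap} survives when actions are hidden. Finally, it would be useful to attain $C^*$ with a short schedule and without knowing the horizon.

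\begin{thebibliography}{99}
\bibitem{AB} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{BP} E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. \emph{NeurIPS}, 2019.
\bibitem{BK} A. Burnetas and M. Katehakis. Optimal adaptive policies for sequential allocation problems. \emph{Adv. Appl. Math.}, 1996.
\bibitem{CJJ} W. Chang, M. Jafarnia-Jahromi and R. Jain. Online learning for cooperative multi-player multi-armed bandits. \emph{IEEE CDC}, 2022.
\bibitem{CL} W. Chang and Y. Lu. Optimal cooperative multiplayer learning bandits with noisy rewards and no communication. arXiv:2311.06210, 2023.
\bibitem{F} D. Feng, R. Parada, L. Jiang, S. Yi and W. Chang. Robust multi-agent bandits with heavy-tailed rewards and information asymmetry. arXiv:2608.10529, 2026.
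\bibitem{GHMS} A. Garivier, H. Hadiji, P. M\'enard and G. Stoltz. KL-UCB-switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. \emph{JMLR}, 2022.
\bibitem{H} T. S. Han. Hypothesis testing with multiterminal data compression. \emph{IEEE Trans. Inf. Theory}, 1987.
\bibitem{HYF} O. Hanna, L. Yang and C. Fragouli. Solving multi-arm bandit using a few bits of communication. \emph{AISTATS}, 2022.
\bibitem{HT} J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. \emph{COLT}, 2010.
\bibitem{HCT} W. Huang, R. Combes and C. Trinh. Towards optimal algorithms for multi-player bandits without collision sensing information. \emph{COLT}, 2022.
\bibitem{J} T. Jin, P. Xu, X. Xiao and Q. Gu. Double explore-then-commit: Asymptotic optimality and beyond. \emph{COLT}, 2021.
\bibitem{LR} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.}, 1985.
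\bibitem{LS} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{NPC} K. Nguyen, R. Parada and W. Chang. Improved multiplayer bandit algorithms for Bernoulli rewards. arXiv:2609.26213, 2026.
\bibitem{SS} C. Shi and C. Shen. Multi-player multi-armed bandits with collision-dependent reward distributions. arXiv:2106.13669, 2021.
\bibitem{SXSY} C. Shi, W. Xiong, C. Shen and J. Yang. Heterogeneous multi-player multi-armed bandits: Closing the gap and generalization. \emph{NeurIPS}, 2021.
\bibitem{V} S. Verd\'u. On channel capacity per unit cost. \emph{IEEE Trans. Inf. Theory}, 1990.
\bibitem{WP} P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra and A. Russo. Optimal algorithms for multiplayer multi-armed bandits. \emph{AISTATS}, 2020.
\bibitem{WHCW} Y. Wang, J. Hu, X. Chen and L. Wang. Distributed bandit learning: Near-optimal regret with efficient communication. \emph{ICLR}, 2020.
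\bibitem{Y} L. Yang, X. Wang, M. Hajiesmaili, L. Zhang, J. C. S. Lui and D. Towsley. Cooperative multi-agent bandits: Distributed algorithms with optimal individual regret and constant communication costs. arXiv:2308.04314, 2023.
\end{thebibliography}
\end{document}
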